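# The Worst-Case Counterfactual Size of Quantized GNNs Is Uncomputable But Its Order of Growth Is Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual for a decision of a graph neural network (GNN) is a sequence of graph edits that reverses the decision. We study aggregate-combine GNNs with global readout, on directed graphs and with saturating integer arithmetic. Given a logical description of the inputs and an attainable target decision, let $\rho(N)$ be the number of edits needed in the worst case on inputs with at most $N$ vertices. We prove that $\rho$ is bounded, linear or quadratic, and that one can compute which. Boundedness is $\Pi_2^{\mathrm{EXP}}$-complete, and the coefficient of $N^2$ is a computable algebraic number. The leading constants of the other two regimes are not computable. It is undecidable whether one edit always suffices, already for 4-bit ReLU networks without readout and with unrestricted inputs. No algorithm approximates the number of edits per vertex to arbitrary precision. The last result uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

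## 1 Introduction

Graph neural networks run on numbers of a fixed bitwidth, and this makes it possible to verify them on all input graphs at once. Sälzer, Schwarzentruber and Troquard (2025) showed this for local networks. Chernobrovkin, Sälzer, Schwarzentruber and Troquard (2026) showed it for networks with global readout (ACR-GNNs), whose sufficiency, necessity and consistency tasks are (co)NEXPTIME-complete.

Those tasks examine one graph at a time. Robustness and counterfactual explanation, two main reasons for verifying a classifier, compare a graph with its modifications. For a GNN that flags accounts in a payment graph, one may ask:

- Can every flagged account be cleared by a single change to the graph?
- Does some fixed number of changes always suffice, however large the graph?
- If not, how many changes per account are needed in the worst case?

All three questions concern one function, the worst-case size $\rho(N)$ of a smallest counterfactual on graphs with at most $N$ vertices. If the changes are made by an attacker, the same function measures the largest robustness radius that any input enjoys.

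**Contribution.** We determine which leading terms of $\rho$ can be computed. The setting is that of Chernobrovkin et al.: directed graphs, aggregation over successors, and saturating sums evaluated in sorted order. We use integer formats and assume that the target decision is taken on some graph.

First, $\rho$ is always bounded, linear or quadratic, and the case is computable (Theorem 3). Growth such as $\log N$, $\sqrt N$ or $N\log N$ is impossible. Boundedness is complete for the universal side of the second level of the exponential hierarchy. The coefficient of $N^2$ is a computable algebraic number.

Second, although one can decide whether *some* budget suffices, one cannot decide whether the budget *one* suffices (Theorem 13). This needs no readout and no input specification, and four bits are enough. With a larger fixed bitwidth, the optimal budget cannot be approximated within any prescribed factor.

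Third, no algorithm approximates $\limsup\rho(N)/N$ to a requested additive precision, even for three bits and when $\rho(N)\le N+1$ (Theorem 16).

| Growth of $\rho$ | Recognizing the case | Leading constant |
|---|---|---|
| $O(1)$ | $\Pi_2^{\mathrm{EXP}}$-complete | no constant-factor approximation |
| $\Theta(N)$ | decidable | not approximable to arbitrary precision |
| $\Theta(N^2)$ | decidable | algebraic and computable |

**Example 1.** Allow all inputs. If the target is "the distinguished vertex is red", one edit suffices. If it is "every vertex is red", then $\rho(N)=N$. If it is "no vertex has a successor", then $\rho(N)=N^2$.

**Outline.** Section 2 recalls the networks and their logic, and Section 3 defines the tasks. Section 4 computes the order of growth. Section 5 treats fixed budgets, and Section 6 treats the linear rate.

**Related work.** Several verification problems are undecidable for GNNs with exact arithmetic (Sälzer and Lange 2023; Benedikt et al. 2024). Kuusisto and Lutz (2026) survey this area, including the decidable quantized case. Counterfactual explainers (Lucic et al. 2022) and robustness certificates (Bojchevski and Günnemann 2019) work on a given graph, whereas we quantify over all graphs.

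The closest questions were asked for regular word languages by Benedikt, Puppis and Riveros (2013; 2014). They decide whether one language can be repaired into another with boundedly many edits, and they compute the cost per character. Theorem 16 shows that the analogue of their second result fails for GNNs. Our formula for the quadratic coefficient follows the max-min pattern known from edit distances to hereditary properties (Alon and Stav 2008).

Our types refine the Hintikka sets of Chernobrovkin et al. We borrow the notion of a king from Grädel, Kolaitis and Vardi (1997), and type elimination from Pratt (1979). Modal logics with operators that modify the model are often undecidable (Löding and Rohde 2003; Areces et al. 2018), and Section 5 uses the spy point of Blackburn and Seligman (1995). The additional difficulty there is that no specification protects the encoding, so the encoding itself must survive every edit.

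## 2 Background

**Quantized numbers.** The bitwidth $n\ge3$ is given in unary. Let $M=2^{n-1}-1$ and $\mathbb K=\{-M,\dots,M\}$. Sums and products are clipped to $\mathbb K$, and multisets are summed in increasing order.

Let $S^+$ and $S^-$ be the exact totals of the absolute values of the positive and of the negative members of a multiset. Its sum is
$$\min\bigl(M,\;S^+-\min(M,S^-)\bigr).$$
This depends only on $\min(\theta,S^+)$ and $\min(\theta,S^-)$, where $\theta:=2M$.

**Graphs.** A graph $G=(V,E,\ell)$ is finite and directed, may have loops, and has labels $\ell:V\to\mathbb K^m$. A pointed graph $(G,u)$ has a distinguished vertex $u$.

**ACR-GNNs.** Starting from $h_0=\ell$, layer $i$ computes
$$h_i(v)=\mathit{comb}_i\Bigl(h_{i-1}(v),\ \sum_{v\to y}h_{i-1}(y),\ \sum_{y\in V}h_{i-1}(y)\Bigr).$$
Here $\mathit{comb}_i$ is a feedforward network over $\mathbb K$ with activation $\alpha$, and its third argument is the *readout*. A linear threshold on the last state of $u$ accepts or rejects $(G,u)$. Our upper bounds allow any $\alpha$ computable in time exponential in $n$. Our lower bounds use ReLU.

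**The logic $q\mathcal L$.** Expressions are given by
$$\vartheta::=c\mid x_i\mid\alpha(\vartheta)\mid \mathit{agg}(\vartheta)\mid \mathit{agg}_\forall(\vartheta)\mid\vartheta+\vartheta\mid c\times\vartheta .$$
The symbol $x_i$ reads a feature, $\mathit{agg}$ sums over successors, and $\mathit{agg}_\forall$ sums over all vertices. Formulas are Boolean combinations of tests $\vartheta\ge c$, stored as directed acyclic graphs. A *model* is a pointed graph whose distinguished vertex satisfies the formula. Every network $\mathcal A$ translates in polynomial time into an equivalent formula $\varphi_{\mathcal A}$ (Chernobrovkin et al. 2026).

For the lower bounds we use *counting formulas*. They are built from tests $x_i\ge1$ with Boolean connectives and the operators $\Diamond^{\ge j}$ and $\Diamond_g^{\ge j}$, for $1\le j\le M$. These mean "at least $j$ successors" and "at least $j$ vertices". The following translation is standard.

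**Lemma 2.** *A counting formula of modal depth $d$ translates in polynomial time into an equivalent ReLU network with $d+1$ layers. Readout is needed only for $\Diamond_g$.*

*Proof.* The truth value of $y\ge j$ is $\alpha(1-\alpha(j-y))$, since clipping preserves the sign of $j-y$. Negation is $\alpha(1-y)$ and conjunction is $\alpha(y+z-1)$. A modality compares a sum of truth values with $j$. ∎

## 3 Verification Tasks With Edits

An *edit* is one of the following operations:

- replacing the label of one vertex;
- inserting or deleting one arc;
- inserting a labelled isolated vertex, or deleting an isolated vertex other than $u$.

An edit *involves* its vertex, or the ends of its arc. For a satisfiable formula $\psi$, let $\mathrm{dist}(G,u,\psi)$ be the least number of edits that turns $(G,u)$ into a model of $\psi$. Define
$$\rho_{\varphi,\psi}(N)=\max\{\mathrm{dist}(G,u,\psi):(G,u)\models\varphi,\ |V(G)|\le N\},$$
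with $\max\emptyset=0$. The formula $\varphi$ describes the inputs. For a network $\mathcal A$, the target $\psi$ is $\varphi_{\mathcal A}$ or $\neg\varphi_{\mathcal A}$.

A pointed graph is *$k$-robustly accepted* if it is accepted and remains so after any $k$ or fewer edits. The three tasks of Chernobrovkin et al. have robust versions, with input $\mathcal A$, $\varphi$ and $k$:

- (RT1, sufficiency) Is every model of $\varphi$ $k$-robustly accepted?
- (RT2, necessity) Is every $k$-robustly accepted pointed graph a model of $\varphi$?
- (RT3, consistency) Is some model of $\varphi$ $k$-robustly accepted?

The original tasks are the case $k=0$. The answer to RT3 is negative exactly when $\rho_{\varphi,\neg\varphi_{\mathcal A}}(N)\le k$ for all $N$.

## 4 Computing the Order of Growth

"Exponential" means $2^{p(s)}$ for a polynomial $p$, where $s$ is the input size including $n$. A problem is in $\Pi_2^{\mathrm{EXP}}$ if it has the form $\forall x\,\exists y\,R$, where $x,y$ have exponential length and $R$ is decidable in exponential time.

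**Theorem 3.** *Let $\varphi,\psi$ be $q\mathcal L$-formulas with $\psi$ satisfiable, and let $\rho=\rho_{\varphi,\psi}$.*

1. *We have $\rho(N)=\gamma N^2+O(N)$ for a real algebraic number $\gamma\ge0$ computable from the input.*
2. *Either $\rho(N)=\Omega(N)$, or $\rho$ is bounded by a number exponential in the input size.*
3. *Deciding whether $\rho$ is bounded is $\Pi_2^{\mathrm{EXP}}$-complete. Hardness holds when $\psi$ is given by a ReLU network.*

*Hence $\rho$ is $O(1)$, $\Theta(N)$ or $\Theta(N^2)$, and one can compute which.*

### 4.1 Types

Let $\chi$ be $\varphi$ or $\psi$. Let $I$ contain two indices $\vartheta^+,\vartheta^-$ for every subexpression $\vartheta$ of $\chi$. For a vector in $\mathbb N^I$, the operation $\mathrm{cap}$ replaces each coordinate by its minimum with $\theta$.

**Definition 4.** A *$\chi$-type* $t$ consists of a label in $\mathbb K^m$ and two vectors $\mathrm{loc}(t),\mathrm{glob}(t)\in\{0,\dots,\theta\}^I$.

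A type gives a value to every subexpression. Features are read from the label. The values of $\mathit{agg}(\vartheta)$ and $\mathit{agg}_\forall(\vartheta)$ are obtained from the coordinates $\vartheta^\pm$ of $\mathrm{loc}(t)$ and $\mathrm{glob}(t)$, taken as the capped totals $S^\pm$. The other values follow by arithmetic. The *weight* $w(t)\in\mathbb N^I$ lists the positive and negative parts of all these values.

**Lemma 5.** *On every graph there is exactly one family of $\chi$-types $t_v$ that has the labels of the graph and satisfies*
$$\mathrm{loc}(t_v)=\mathrm{cap}\sum_{v\to y}w(t_y),\tag{1}$$
$$\mathrm{glob}(t_v)=\mathrm{cap}\sum_{y\in V}w(t_y).\tag{2}$$
*These types give every subexpression its true value.*

*Proof.* Use induction on subexpressions. The values of $\vartheta$ are determined by the labels and by the coordinates of proper subexpressions. Equations (1) and (2) then determine the coordinates $\vartheta^\pm$. ∎

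To show that a graph is a model, it therefore suffices to propose types and check (1) and (2).

A vector $c$ *absorbs* a type $t$ if $c_i=\theta$ whenever $w(t)_i>0$. Let $B$ be the larger value of $\theta|I|$ for the two formulas. Suppose a capped sum of weights equals $c$. Adding types absorbed by $c$ does not change it. Moreover, at most $B$ of its summands are not absorbed, since each of them contributes to a coordinate whose total is below $\theta$.

Call $t$ *common* if $\mathrm{glob}(t)$ absorbs $t$. A vertex is a *king* if its type is not common. An arc $v\to y$ is *free* if $\mathrm{loc}(t_v)$ absorbs $t_y$. Thus every graph has at most $B$ kings, and at most $B$ non-free arcs leave each vertex. Write $Z(G)$ for the set of kings together with $u$.

Let $T$ be an exponential bound on the number of types. A model is *small* if it has at most $B+1+\theta T$ vertices.

**Lemma 6.** *Let $(G,u)$ be a model of $\chi$, and let $Y\ni u$ be a set of at most $B+1$ vertices. There is a small model on a subset of $V(G)$ containing $Y$ in which every vertex keeps its type and every type of $G$ occurs.*

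*Proof.* Keep $Y$. For each type with $j$ vertices, also keep $\min(\theta,j)$ of them. If a kept vertex had $j'$ successors of type $t$, give it $\min(\theta,j')$ kept successors of that type. Weights are nonnegative integers, so no capped sum changes. ∎

### 4.2 The Quadratic Term

For a model $G$, let $D(G)$ be the digraph on the common types occurring in $G$, with an arc $s\to s'$ when $\mathrm{loc}(s)$ absorbs $s'$. We use $\varphi$-types for models $G$ of $\varphi$, and $\psi$-types for models $H$ of $\psi$. Let $D^\bot(H)$ be $D(H)$ with an additional isolated vertex $\bot$.

Let $p$ range over nonnegative vectors indexed by $D(G)$ with sum at most $1$. Let $q$ range over stochastic matrices with rows indexed by $D(G)$ and columns by $D^\bot(H)$. Define
$$\gamma=\max_{G,p}\ \min_{H,q}\ \sum_{s\to s'}\ \sum_{t\not\to t'}p_s\,p_{s'}\,q_{st}\,q_{s't'},\tag{3}$$
with $\gamma=0$ if $\varphi$ is unsatisfiable. By Lemma 6, it suffices to consider the finitely many small $G$ and $H$. The extrema are attained by compactness. Tarski's decision procedure for the real field shows that $\gamma$ is algebraic and computes it.

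**Proposition 7.** $\rho(N)=\gamma N^2+O(N)$.

*Proof.* For the upper bound, let $G$ be a model of $\varphi$ with at most $N$ vertices, and put $Z=Z(G)$. Let $p_sN$ be the number of vertices of type $s$ outside $Z$. Take a small $H$ and a matrix $q$ attaining the minimum in (3). Assign each $v\notin Z$ a target $t(v)$, so that $p_sq_{st}N+O(1)$ vertices of type $s$ have target $t$.

Delete all arcs incident with $Z$ and all non-free arcs. There are $O(N)$ of them. Every remaining arc joins types $s\to s'$ of $D(G)$. Delete the remaining arcs $v\to y$ with $t(v)\not\to t(y)$. There are at most $\gamma N^2+O(N)$ of these.

Now delete $Z\setminus\{u\}$ and the vertices with target $\bot$, all of which are isolated. Make $u$ the distinguished vertex of a fresh copy of $H$. For each other old vertex $v$, choose a vertex of $H$ of type $t(v)$. Give $v$ its label, and add arcs from $v$ to its successors. This takes $O(N)$ edits.

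The types of $H$ and the targets satisfy (1), because the surviving old arcs contribute absorbed types. They satisfy (2), because the targets are common. So the result is a model of $\psi$.

For the lower bound, take $G,p$ attaining the maximum. For each $s$ in $D(G)$, add $n_s=\lfloor p_s(N-|V(G)|)\rfloor$ *twins*, with the label and the successors of a vertex of type $s$. For each arc $s\to s'$ of $D(G)$, add all arcs from the twins of $s$ to the twins of $s'$. By Lemma 5 this gives a model of $\varphi$ with at most $N$ vertices.

Suppose $c$ edits turn it into a model $H$ of $\psi$. For a twin $v$, let $t(v)$ be its type in $H$, or $\bot$ if it was deleted or is a king of $H$. Let $q_{st}$ be the fraction of twins of $s$ with $t(v)=t$, choosing the row arbitrarily if $n_s=0$.

An original arc $v\to y$ between twins with $t(v)\not\to t(y)$ was deleted, or is incident with a king of $H$, or is non-free in $H$. Hence
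$$c+3BN\ \ge\sum_{s\to s'}\sum_{t\not\to t'}n_sn_{s'}q_{st}q_{s't'}\ \ge\ \gamma N^2-O(N).$$
∎

### 4.3 Bounded or Linear

The part of a model outside $Z$ can be copied arbitrarily often, and a short repair must leave some copy untouched. We show that short repairs exist exactly when it is enough to act on $Z$ and add new vertices.

Fix a small model $G_0$ of $\varphi$. Put $Z=Z(G_0)$, and write $s_z$ for the type of $z\in Z$.

**Definition 8.** An *extension* $F$ of $G_0$ is a finite set of new labelled vertices, with arcs inside $F$ and arcs between $F$ and $Z$. Each $v\in F$ carries a common type $s_v$ occurring in $G_0$ and having the label of $v$. We require that (1) holds at every $v\in F$, and that $\mathrm{loc}(s_z)$ absorbs $s_v$ for every arc $z\to v$ with $z\in Z$.

Disjoint unions of extensions are extensions. By Lemma 5, $G_0\cup F$ is a model of $\varphi$.

A *plan* for $G_0$ is a small model $H$ of $\psi$ together with a partial injection $\beta:Z\to V(H)$ that maps $u$ to the distinguished vertex of $H$. Let $g$ be the global vector of $H$. For $z\in\operatorname{dom}\beta$, write $t_z$ for the type of $\beta(z)$.

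A plan *induces* $\psi$-types $t_v$ on any extension $F$. They have the labels of $F$ and global vector $g$, and they satisfy (1), with vertices of $Z\setminus\operatorname{dom}\beta$ contributing zero. Existence and uniqueness follow by the induction of Lemma 5.

**Definition 9.** The extension $F$ *fits* the plan if:

- (F1) $g$ absorbs $t_v$ for every $v\in F$;
- (F2) no arc, in either direction, joins $F$ and $Z\setminus\operatorname{dom}\beta$;
- (F3) $\mathrm{loc}(t_z)$ absorbs $t_v$ for every arc from $z\in\operatorname{dom}\beta$ to $v\in F$.

**Proposition 10.** *Suppose that every small model of $\varphi$ has a plan that all its extensions fit. Then $\rho$ is bounded by an exponential. Otherwise $\rho(N)=\Omega(N)$.*

*Proof.* Assume the condition, and let $G$ be a model of $\varphi$. Lemma 6 with $Y=Z(G)$ gives a small model $G_0$ with the same set $Z$. Let $F$ consist of $G-Z$, its arcs into $Z$, and the free arcs from $Z$ into it. This is an extension of $G_0$, so it fits a plan $(H,\beta)$.

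In $G$, delete the arcs inside $Z$ and the non-free arcs leaving $Z$. By (F2), the vertices of $Z\setminus\operatorname{dom}\beta$ are now isolated, and we delete them. Complete $\operatorname{dom}\beta$ to a copy of $H$, following $\beta$. This takes $O(B^2+|V(H)|^2)$ edits.

Consider the types of $H$ together with the induced types. Equation (1) holds on $F$ by definition and on $H$ by (F3). Equation (2) holds by (F1). We have obtained a model of $\psi$.

Now suppose the condition fails for $G_0$. Up to isomorphism there are finitely many plans. There is at least one, because $\psi$ is satisfiable. For each plan choose an extension that does not fit it, and let $F$ be their disjoint union. Induced types are computed separately on each part, so $F$ fits no plan.

Let $G_r$ consist of $G_0$ and $r$ disjoint copies of $F$. Suppose $c$ edits turn $G_r$ into a model $H'$ of $\psi$. Among the copies:

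- at most $2c$ contain a vertex involved in an edit;
- at most $B$ contain a king of $H'$;
- at most $B(B+1)$ receive an arc from $Z$ that is non-free in $H'$.

If $r>2c+B(B+2)$, some copy has none of these properties. Apply Lemma 6 to $H'$, with $Y$ the set of surviving vertices of $Z$. Together with the identity on $Y$, this gives a plan. The types of our copy in $H'$ satisfy the equations that define the induced types, so they are the induced types. By the choice of the copy, (F1)–(F3) hold. This is a contradiction.

Thus $c\ge(r-B(B+2))/2$. Since $G_r$ has $|V(G_0)|+r|F|$ vertices and $\rho$ is nondecreasing, $\rho(N)=\Omega(N)$. ∎

### 4.4 Complexity Upper Bound

**Proposition 11.** *One can decide in exponential time whether all extensions of $G_0$ fit a given plan.*

*Proof.* Consider pairs $(s,t)$, where $s$ is a common type of $G_0$ and $t$ is a $\psi$-type with the same label and with global vector $g$.

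A *support* for $(s,t)$ in a set $P$ of pairs consists of a subset $Y\subseteq Z$ and a multiset over $P$ that, taken as the successors, satisfy (1) for both $s$ and $t$. Multiplicities above $\theta$ are never needed. Supports can be found by dynamic programming over the exponentially many pairs of capped partial sums, also when $Y$ is required to contain a given vertex.

Start with all pairs, and repeatedly remove those without a support. Let $P$ be the remaining set. The pairs $(s_v,t_v)$ occurring in an extension support one another, so they belong to $P$.

Conversely, take $\theta$ vertices for each pair of $P$, and give each of them successors according to any support of its pair. Add every arc $z\to v$ for which $\mathrm{loc}(s_z)$ absorbs $s_v$. This is an extension, and its induced types are the second components of the pairs.

Hence all extensions fit exactly when every $(s,t)\in P$ satisfies three conditions:

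1. The vector $g$ absorbs $t$.
2. No support of $(s,t)$ in $P$ uses a vertex of $Z\setminus\operatorname{dom}\beta$.
3. Whenever $\mathrm{loc}(s_z)$ absorbs $s$, we have $z\in\operatorname{dom}\beta$ and $\mathrm{loc}(t_z)$ absorbs $t$.

All three can be checked in exponential time. ∎

Small models and plans have exponential size. So Propositions 10 and 11 place boundedness in $\Pi_2^{\mathrm{EXP}}$.

### 4.5 Complexity Lower Bound

We reduce from succinct $\forall\exists$-3SAT, which is $\Pi_2^{\mathrm{EXP}}$-complete (see Gottlob, Leone and Veith 1999). An instance has $2^b$ variables and $2^b$ clauses, with $b$ in unary. Circuits specify which variables are universal and which three literals form each clause. Choose the bitwidth so that $M>2^b$.

Labels encode a sort, a $b$-bit index and three bits. The sorts are *variable*, *clause* and *connector* $1,2,3$. The first bit of a variable vertex is its truth value. The formula $\varphi$ states the following.

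- There are between $1$ and $2^b$ variable vertices. Each has exactly one successor, a variable vertex with the next index modulo $2^b$.
- Each connector has exactly one successor, a variable vertex.
- Each clause vertex has exactly three successors, one connector of each sort. If its index is $j$, connector $h$ leads to the variable of the $h$-th literal of clause $j$. If that variable is universal, its truth value equals the $h$-th bit of the clause vertex.

The first condition forces exactly one variable vertex per index, so every model defines an assignment. The formula $\psi$ is the conjunction of $\varphi$ and the statement that the assignment satisfies the clause of every clause vertex.

Both are counting formulas of polynomial size. A clause vertex reads each bit of its three variables with two nested diamonds, and the circuits are evaluated by shared subformulas. The formula $\psi$ is satisfiable by a graph without clause vertices.

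If the instance is true, any model of $\varphi$ is repaired by relabelling existential variables. So $\rho\le2^b$.

If it is false, fix a universal assignment with no satisfying extension. Take a model with these universal values and $r$ vertices for each clause. After fewer than $r$ edits, each clause still has a vertex with its original label. If the result satisfied $\psi$, its assignment would satisfy every clause. It would also agree with the fixed assignment on every universal variable that occurs in a clause, which is impossible. So $\rho$ is unbounded. With Lemma 2, this proves Theorem 3. ∎

**Remark 12.** Apart from the complexity and size bounds, Theorem 3 holds for every finite format whose aggregations depend only on multiplicities up to a known threshold $\theta$. Take one index for each pair of a subexpression and a value, and let $w(t)$ be the indicator vector of the values of $t$. This covers max aggregation, other fixed orders on values, and sorted floating-point sums (Ahvonen et al. 2024).

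## 5 A Single Edit Gives Undecidability

**Theorem 13.** *Fix $k\ge1$ and a format with $M\ge4k+2$. From a finite set of Wang tiles one can compute a seven-layer ReLU network $\mathcal A$ without readout such that:*

1. *if the tiles admit a periodic tiling, some pointed graph is $k$-robustly accepted;*
2. *otherwise, every accepted pointed graph can be made rejected by relabelling one vertex;*
3. *in both cases, every pointed graph can be made rejected by at most $2k+2$ edits.*

Let $\mathcal T$ be the tile set, with horizontal and vertical compatibility relations $C_1,C_2$. A periodic tiling exists exactly when there are a nonempty finite set $P$, commuting permutations $\sigma_1,\sigma_2$ of $P$, and a map $\tau:P\to\mathcal T$ with $(\tau(v),\tau(\sigma_iv))\in C_i$ for all $v$ and $i$. This problem is undecidable (Gurevich and Koryakov 1972).

### 5.1 The Network

Put $K=2k+1$. There is a *relay feature* for each $(i,t)\in\{1,2\}\times\mathcal T$, and a *mark feature* for each $c\in\{0,\dots,k\}$. A feature is true when its value is at least $1$. We use the following notions.

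- A vertex *has mark $c$* if $c$ is its only true mark feature.
- An *$(i,t)$-relay* has $(i,t)$ as its only true relay feature and has exactly one successor. It is also called an *$i$-relay*.
- A *point* has at least $K$ successors that are $1$-relays.
- A vertex *has tile $t$* if at least $K$ of its successors are $(1,t)$-relays.
- A vertex is *visible* if it ends a walk of length two from $u$.

For a vertex set $X$, let $\mathrm{pre}_i(X)$ contain the vertices having at least $K$ successors that are $i$-relays with their own successor in $X$. Let $X_{i,t}$ be the set of vertices having a tile $t'$ with $(t,t')\in C_i$.

The network accepts when all of the following hold.

- (A1) Some point is visible.
- (A2) Every visible point $v$ has a tile $t$ such that, for $i=1,2$, we have $v\in\mathrm{pre}_i(X_{i,t})$ and fewer than $2K$ successors of $v$ are $i$-relays.
- (A3) Some mark occurs on no vertex reachable from $u$ in at most six steps.
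- (A4) For each mark, the set $X$ of vertices having it satisfies two conditions. If $X$ contains a visible point, so do $\mathrm{pre}_1(X)$ and $\mathrm{pre}_2(X)$. The sets $\mathrm{pre}_1(\mathrm{pre}_2(X))$ and $\mathrm{pre}_2(\mathrm{pre}_1(X))$ contain the same visible points.

This is a counting formula of depth six, with thresholds at most $2K\le M$ and without $\Diamond_g$. Lemma 2 gives $\mathcal A$.

We use one majority observation. Suppose that fewer than $2K$ successors of $v$ are $i$-relays, and that $v\in\mathrm{pre}_i(\{y\})$. Any two sets of $K$ of these relays intersect, so
$$v\in\mathrm{pre}_i(X)\iff y\in X\qquad\text{for every }X.\tag{4}$$

### 5.2 Proof of Theorem 13

*Part 1.* Take $(P,\sigma_1,\sigma_2,\tau)$. Give $u$ exactly $k+1$ new successors, each with an arc to every element of $P$. For each $v\in P$ and each $i$, give $v$ its own $K+k$ successors that are $(i,\tau(v))$-relays pointing to $\sigma_iv$. All other features are false.

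Apply at most $k$ edits. Each $v\in P$ stays visible, since it was reached by $k+1$ arc-disjoint paths.

An edit affects at most one of the original $i$-relays of $v$, counting changes to its label, to its outgoing arcs, or to the arc from $v$ to it. So at least $K$ of them are unaffected. An edit also increases the number of $i$-relay successors of any given vertex by at most one. So $v$ has at most $K+2k<2K$ of them, while a vertex outside $P$ has at most $k<K$.

The points are therefore still exactly the elements of $P$. Each $v\in P$ has tile $\tau(v)$, and (4) holds with $y=\sigma_iv$. This gives (A1) and (A2). It also gives (A4) for every set $X$, because the $\sigma_i$ are commuting permutations. Finally, $k$ edits introduce at most $k$ marks, so (A3) holds.

*Part 2.* Suppose $(G,u)$ is accepted and remains accepted after every relabelling of one vertex. We construct a periodic tiling. Let $P$ be the set of visible points, which is nonempty by (A1). By (A2), each $v\in P$ has a unique tile $\tau(v)$. Put $\sigma_iv=y$ when $v\in\mathrm{pre}_i(\{y\})$. By (4), this defines a partial function from $P$ to $V(G)$.

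Choose a mark $c$ as in (A3), and take any $y\in P$. Change the mark features of $y$ so that it has mark $c$. Relays, points and visibility are unchanged. Within six steps of $u$, the only vertex with mark $c$ is now $y$, and (A4) looks no further.

The graph is still accepted, so $y\in\sigma_i(P)$. As $y$ was arbitrary, $P\subseteq\sigma_i(P)$. Since $P$ is finite, $\sigma_i$ is total and is a permutation of $P$.

By (4), the second condition of (A4) now says that $\sigma_2\sigma_1v=y$ if and only if $\sigma_1\sigma_2v=y$, for all $v\in P$. This holds for every $y\in P$, so the permutations commute. Finally, (A2) and (4) give $(\tau(v),\tau(\sigma_iv))\in C_i$.

*Part 3.* Add one new successor of $u$ for each mark. This violates (A3). ∎

### 5.3 The Three Robust Tasks

**Corollary 14.** *RT2 and RT3 are undecidable, already for $k=1$ and 4-bit ReLU networks without readout. For every constant factor, there is a fixed bitwidth at which no algorithm approximates $\sup_N\rho_{\top,\neg\varphi_{\mathcal A}}(N)$ within that factor, even when it is promised to be finite.*

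*Proof.* For $k=1$, the value $M=7$ suffices. Use a tautology as $\varphi$ in RT3, and a contradiction in RT2. For general $k$, the supremum lies between $k+1$ and $2k+2$ if there is a periodic tiling, and is at most $1$ otherwise. ∎

The remaining task keeps its original complexity.

**Proposition 15.** *RT1 is in coNEXPTIME, with $k$ in binary. It is coNEXPTIME-complete for ReLU networks when the bitwidth is part of the input.*

*Proof.* Hardness for $k=0$ is due to Chernobrovkin et al. For membership, let at most $k$ edits turn a model $G$ of $\varphi$ into a rejected graph $G'$. Let $X$ contain $u$ and the vertices involved in the edits. Group the other vertices by their $\varphi$-type in $G$ and their $\varphi_{\mathcal A}$-type in $G'$.

Keep $X$, and keep $\min(\theta,j)$ vertices from each group of size $j$. Retain the arcs from kept vertices into $X$. Arcs into a group are the same in both graphs, so we can redistribute them as in Lemma 6, identically in both. Types are preserved and the same edits apply. This gives a counterexample of exponential size, which can be guessed and checked. ∎

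## 6 The Linear Rate Cannot Be Approximated

**Theorem 16.** *Fix any bitwidth $n\ge3$. From a Turing machine one can compute a counting formula $\varphi$, a ReLU ACR-GNN $\mathcal A$ and a rational $\delta>0$ such that $\rho=\rho_{\varphi,\varphi_{\mathcal A}}$ satisfies $\rho(N)\le N+1$ and:*

1. *if the machine halts, $\rho(N)\ge N-O(1)$;*
2. *otherwise, $\rho(N)\le(1-\delta)N+1$.*

*Hence no algorithm, given $\varphi$, $\mathcal A$ and a rational $\varepsilon>0$, approximates $\limsup_N\rho(N)/N$ within $\varepsilon$.*

We need an undecidable problem whose negative instances have a computable positive density of defects.

### 6.1 Subgroup Tests

A *test* consists of a finite nonempty set $S$, a finite subset $W$ of the free group on $S$, and a family $\mathcal D$ of subsets of $W$. In an action of this group, a point $x$ *passes* if $\{w\in W:x\cdot w=x\}\in\mathcal D$.

**Theorem 17** (Bowen, Chapman, Lubotzky and Vidick 2024; Bowen, Chapman and Vidick 2025). *From a Turing machine one can compute a test and a rational $\lambda\in(0,1]$ with the following properties. If the machine halts, there is an action on a nonempty finite set in which every point passes. Otherwise, in every action on a nonempty finite set, at least a fraction $\lambda$ of the points fail.*

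The cited statement draws one of finitely many such challenges at random. Requiring all of them preserves perfect completeness and can only increase the failing fraction.

### 6.2 The Reduction

Let $\Gamma=S\cup S^{-1}$. Choose $L\ge2$ bounding the lengths of the words in $W$, and let $U$ be the set of all words over $\Gamma$ of length at most $L$. We use $Q=|\Gamma|^{2L+3}$ colors.

Labels encode two sorts of vertices, *sinks* and *regular* vertices. A regular vertex $v$ carries its own color $c(v)$ and a color $c_a(v)$ for each $a\in\Gamma$. It is *sound* if it has exactly one regular successor of each color in $\{c_a(v):a\in\Gamma\}$, and no other regular successor.

When all regular vertices are sound, write $v\cdot a$ for the regular successor of color $c_a(v)$, and extend this notation to words. The maps $v\mapsto v\cdot a$ need not be permutations.

The formula $\varphi$ says that every vertex $v$ is regular and sound, and that
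$$c(v\cdot aa^{-1})=c(v)\quad(a\in\Gamma),\qquad\{w\in W:c(v\cdot w)=c(v)\}\in\mathcal D .$$

The network $\mathcal A$ accepts when both of the following hold.

- (B1) Every vertex is a sink without successors, or is regular and sound.
- (B2) For some color $c^*$, every regular vertex $v$ without a sink successor has color $c^*$, and has a word $w\in U$ such that $v\cdot w$ has color $c^*$ and has a sink successor.

These are counting formulas with thresholds at most $2$. Any model of $\varphi$ is repaired by adding a sink and an arc from every old vertex to it. So $\rho(N)\le N+1$. Condition (B2) lets a vertex save its arc when a walk returns to its color without returning to the vertex itself.

### 6.3 Proof of Theorem 16

*The machine does not halt.* Let $G$ be a model of $\varphi$ with $N$ vertices. Call $v$ *defective* if $c(v\cdot w)=c(v)$ and $v\cdot w\ne v$ for some $w\in U$. Let $\Delta$ be the number of defective vertices. We first show that
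$$\Delta\ge\lambda N/|U|.\tag{5}$$

For non-defective $v$ and $a\in\Gamma$, we have $v\cdot aa^{-1}=v$. So $v\mapsto v\cdot a$ is injective on the non-defective vertices. For $a\in S$, extend this restriction to a permutation $\pi_a$ of $V(G)$. If $y$ and $y\cdot a^{-1}$ are both non-defective, then $\pi_a^{-1}(y)=y\cdot a^{-1}$.

Call $v$ *good* if no vertex $v\cdot w$ with $w\in U$ is defective. At a good vertex, the action generated by the $\pi_a$ agrees with $v\cdot w$ for all $w\in U$. Moreover, $v\cdot w=v$ exactly when $c(v\cdot w)=c(v)$. So good vertices pass the test, and at least $\lambda N$ vertices are not good.

For a vertex $v$ that is not good, take a shortest $w$ with $v\cdot w$ defective. All earlier vertices on this walk are non-defective. By injectivity, the pair $(v\cdot w,w)$ determines $v$. This proves (5).

Choose a color $c^*$ carried by at least $\Delta/Q$ defective vertices. For each of them, fix a partner $v\cdot w\ne v$ of color $c^*$, with $w\in U$. Choose a random set $R$ containing each vertex independently with probability $1/2$. One of our defective vertices is *exempt* if it lies outside $R$ and its partner lies in $R$. For some $R$, at least $\Delta/(4Q)$ vertices are exempt.

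Add a sink and an arc to it from every non-exempt old vertex. Partners of exempt vertices are not exempt, so (B1) and (B2) hold. This proves Part 2 with
$$\delta=\frac{\lambda}{4Q|U|}.$$

*The machine halts.* Take a finite action in which every point passes, and draw the arcs $x\to x\cdot a$ for $a\in\Gamma$. Balls of radius $2L+2$ have fewer than $Q$ vertices. We can therefore color the points so that distinct points at distance at most $2L+2$ have different colors. With $c_a(x)=c(x\cdot a)$, this is a model of $\varphi$.

So is any disjoint union $G$ of copies of it. We show that every repair of $G$ needs at least $|V(G)|$ edits, which proves Part 1.

Fix a repair, and a color $c^*$ witnessing (B2). Charge each arc edit to the tail of the arc, and each other edit to its vertex. Let $e(y)$ be the charge of $y\in V(G)$. Every original vertex has an outgoing arc, so a vertex that is deleted or becomes a sink has $e(y)\ge2$.

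Suppose $e(v)=0$. Then $v$ keeps its label and its successors, and soundness requires all those successors to be regular. So $v$ has no sink successor, and $c(v)=c^*$. By the choice of coloring, the balls of radius $L+1$ in $G$ around the vertices of charge zero are pairwise disjoint.

**Claim.** *Each of these balls contains a vertex of charge at least two.*

Suppose the ball around $v$ does not. Then all its vertices survive and are regular. A relabelled vertex within distance $L$ of $v$ keeps its outgoing arcs, so it has no sink successor. By (B2), its new color is $c^*$.

We show by induction on $|w|\le L$ that $v\cdot w$ is the same vertex before and after the repair, and is not relabelled. This holds for the empty word. Suppose it holds for $y=v\cdot w$, where $|w|<L$.

All old successors of $y$ are regular, and $e(y)\le1$. Deleting an outgoing arc of $y$, or inserting one to a regular vertex, would make $y$ unsound. So the regular successors of $y$ are its old successors. They carry the same set of colors as before, each exactly once.

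Any of them that is relabelled has new color $c^*$, so at most one is relabelled. Since the set of colors is unchanged, that vertex also had color $c^*$ before the repair. It must then be $v$, which is not relabelled. Thus none of them is relabelled, and $y\cdot a$ is unchanged for every $a$. This completes the induction.

By (B2), some $v\cdot w$ with $w\in U$ has color $c^*$ and has a sink successor. By the induction and the choice of coloring, this vertex is $v$. But $v$ has no sink successor. This proves the claim.

The claim matches the vertices of charge zero injectively with vertices of charge at least two. Hence $\sum_y e(y)\ge|V(G)|$.

Finally, an approximation of $\limsup\rho(N)/N$ within $\delta/3$ would decide whether the machine halts. ∎

## 7 Conclusion and Future Work

Quantization forces the worst-case size of counterfactuals into one of three growth regimes, and the regime is computable. It does not make fixed-budget guarantees decidable. A verifier can determine whether a uniform budget exists and output one that suffices, but it cannot always find one within a constant factor of the optimum. When the cost is linear, it cannot compute the rate to arbitrary precision.

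Three questions remain open. Can the linear rate be approximated within an absolute constant factor? Does the computable trichotomy hold on undirected graphs, where copying a vertex changes the types of its neighbors? Which architectural restrictions, such as monotonicity, make fixed budgets decidable?

**Limitations.** Our results concern directed graphs, aggregation over successors, and the edits of Section 3. Edited graphs need not satisfy the input specification, unless it is included in the target. Theorem 3 relies on sums that are independent of the vertex numbering, and its hardness part uses a growing bitwidth. The lower bounds use constructed networks and make no claim about networks typically produced by training.

## References

- Ahvonen, V.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2024. Logical characterizations of recurrent graph neural networks with reals and floats. *NeurIPS*.
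- Alon, N., and Stav, U. 2008. What is the furthest graph from a hereditary property? *Random Structures & Algorithms* 33.
- Areces, C.; Fervari, R.; Hoffmann, G.; and Martel, M. 2018. Satisfiability for relation-changing logics. *Journal of Logic and Computation* 28.
- Benedikt, M.; Lu, C.-H.; Motik, B.; and Tan, T. 2024. Decidability of graph neural networks via logical characterizations. *ICALP*.
- Benedikt, M.; Puppis, G.; and Riveros, C. 2013. Bounded repairability of word languages. *Journal of Computer and System Sciences* 79.
- Benedikt, M.; Puppis, G.; and Riveros, C. 2014. The per-character cost of repairing word languages. *Theoretical Computer Science* 539.
- Blackburn, P., and Seligman, J. 1995. Hybrid languages. *Journal of Logic, Language and Information* 4.
- Bojchevski, A., and Günnemann, S. 2019. Certifiable robustness to graph perturbations. *NeurIPS*.
- Bowen, L.; Chapman, M.; Lubotzky, A.; and Vidick, T. 2024. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.
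- Bowen, L.; Chapman, M.; and Vidick, T. 2025. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.
- Chernobrovkin, A.; Sälzer, M.; Schwarzentruber, F.; and Troquard, N. 2026. Verifying quantized GNNs with readout is decidable but highly intractable. *KR*. arXiv:2510.08045.
- Gottlob, G.; Leone, N.; and Veith, H. 1999. Succinctness as a source of complexity in logical formalisms. *Annals of Pure and Applied Logic* 97.
- Grädel, E.; Kolaitis, P.; and Vardi, M. 1997. On the decision problem for two-variable first-order logic. *Bulletin of Symbolic Logic* 3.
- Gurevich, Y., and Koryakov, I. 1972. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13.
- Kuusisto, A., and Lutz, C. 2026. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011.
- Löding, C., and Rohde, P. 2003. Model checking and satisfiability for sabotage modal logic. *FSTTCS*.
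- Lucic, A.; ter Hoeve, M.; Tolomei, G.; de Rijke, M.; and Silvestri, F. 2022. CF-GNNExplainer: Counterfactual explanations for graph neural networks. *AISTATS*.
- Pratt, V. 1979. Models of program logics. *FOCS*.
- Sälzer, M., and Lange, M. 2023. Fundamental limits in formal verification of message-passing neural networks. *ICLR*.
- Sälzer, M.; Schwarzentruber, F.; and Troquard, N. 2025. Verifying quantized graph neural networks is PSPACE-complete. *IJCAI*.
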